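# CHAINING VIA ANNEALING UP TO THE DYNAMICAL TRANSITION

Claude

*Autonomous unpublished manuscript*

An annealing chain does not need a rapidly mixing sampler at each link. It is enough that the logarithm of the integrand decorrelates in equilibrium. We verify this for Ising mixed $p$-spin glasses with no external field and no pair interactions, at every temperature above the predicted dynamical transition. This includes the pure $p$-spin model for every $p\ge3$. It follows that, with probability tending to one over the couplings, simulated annealing with single-site updates samples the Gibbs measure in total variation and evaluates its normalizing constant, to any fixed inverse polynomial accuracy, in polynomial time. The proof is a cavity argument applied to the dynamics.

*Key words and phrases.* Chaining, simulated annealing, Glauber dynamics, spin glass, dynamical transition, cavity method.

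## 1. Introduction.

Let $I$ be a probability measure that is easy to sample, and let $f=e^H$ be a positive function on the same space. We want to compute

$$Z=\int f\,dI \tag{1}$$

and to sample from $\pi=fI/Z$. Evans (1991) proposed reaching such a problem through the chain of integrands $f^{1/t}I$, refitting a sampler at each link by matching a few characteristics. He observed that a link fails when mass moves to a region that the sampler does not reach. He left open which integrands admit a successful chain, and how the method compares with annealing by Markov processes.

We study the first question for the Markov version of the chain, on a standard class of hard integrands. Let $I$ be uniform on $\{-1,1\}^n$, and write $\sigma_A=\prod_{i\in A}\sigma_i$. Fix $p\ge3$ and $\beta_3,\dots,\beta_p\ge0$, and put

$$H(\sigma)=\sum_{3\le|A|\le p}J_A\sigma_A,\qquad J_A\sim N(0,v_A),\qquad v_A=n\beta_{|A|}^2\Big/\binom n{|A|}, \tag{2}$$

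with the $J_A$ independent. Let $\xi(q)=\sum_k\beta_k^2q^k$ and $\varphi(\kappa)=E\tanh^2(\kappa+\sqrt\kappa\,G)$, where $G$ is standard normal. The function $\varphi$ is continuous and increasing. Our assumption is

$$\varphi(\xi'(q))<q\qquad\text{for all }q\in(0,1]. \tag{3}$$

For the pure model $\xi(q)=\beta^2q^p$, this reads $\beta<\beta_{\rm dyn}(p)$. Here $\beta_{\rm dyn}$ is the dynamical transition predicted in physics; see Kirkpatrick and Thirumalai (1987) and Ferrari, Leuzzi, Parisi and Rizzo (2012). Annealing is conjectured to sample efficiently up to this point and no further. We prove the positive half of this conjecture.

Earlier results for (2) need higher temperatures. Adhikari, Brennecke, Xu and Yau (2024) and Anari, Jain, Koehler, Pham and Vuong (2024) prove rapid mixing for small coefficients. El Alaoui, Montanari and Sellke (2025) sample in normalized Wasserstein distance. Jordan, Nguyen and Zhou (2026) note the gap between such guarantees and $\beta_{\rm dyn}$.

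Among related models, Huang, Mohanty, Rajaraman and Wu (2025) analyze annealing for spherical spins up to the threshold of stochastic localization. Du, Huang, Mohanty and Rajaraman (2026) reach the critical point for $p=2$. For sparse random graphs, see Galanis and Zhang (2026). The link between relaxation and reconstruction in sparse models goes back to Montanari and Semerjian (2006). It rests on resampling tree-like neighbourhoods, which (2) does not have.

Section 2 reduces the success of a chain to the decorrelation of $H$, and Section 3 states the main results. Section 4 compares the dynamics with that of a system from which a few coordinates have been removed. This comparison replaces the tree-like neighbourhoods. Sections 5 and 6 use it to complete the proofs, and Section 7 gives comments and an example.

## 2. Chaining by matching one characteristic.

In this section the state space is any finite set. Let $L$ be a Markov generator that is reversible for $\pi$. Put $P_t=e^{tL}$ and $\mathcal E(g)=-\pi(gLg)$, and let $(X_t)$ be the stationary process. Fix $T\ge1$, and let $\zeta$ be an independent exponential time with mean $T$. Define

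$$\Psi(\phi)=E[\phi(X_0)\phi(X_\zeta)]=\pi\big(\phi\,(1-TL)^{-1}\phi\big)=\sup_{g\ne0}\frac{\pi(\phi g)^2}{\pi(g^2)+T\mathcal E(g)}. \tag{4}$$

Also put $\bar\Psi(\phi)=\Psi(\phi-\pi\phi)=\Psi(\phi)-\pi(\phi)^2$. Both are nonnegative quadratic forms bounded by $\pi(\phi^2)$.

Let $\pi_j\propto f^{j/K}I$ for $0\le j\le K$. Let $L_j$ be reversible for $\pi_j$, with corresponding form $\bar\Psi_j$. A *run* draws $Y_0$ from $I$, and obtains $Y_j$ from $Y_{j-1}$ by following $L_j$ for time $T$. From $N$ independent runs we estimate (1) by

$$\hat Z=\prod_{j=1}^K\frac1N\sum_{i=1}^Nf\big(Y^i_{j-1}\big)^{1/K}.$$

**THEOREM 1.** *Suppose that $\omega=\max H-\min H\le K$, and put*

$$\Delta=\frac1{2K}\sum_{j=1}^K\bar\Psi_j(H)^{1/2}+\frac{\omega^2}K.$$

*Then the law of each $Y_j$ is within $\Delta$ of $\pi_j$ in total variation, and*

$$E|\log(\hat Z/Z)|\le6\omega(\Delta+N^{-1/2}).$$

**PROOF.** Put $\varepsilon=\omega/K$ and $u=(H-\pi_jH)/K$, so that $|u|\le\varepsilon\le1$. We have $0\le e^{-u}-1+u\le\varepsilon^2$. Hence $d\pi_{j-1}/d\pi_j=e^{-u}/\pi_j(e^{-u})$ is within $2\varepsilon^2$ of $1-u$ in $L^1(\pi_j)$. By reversibility and the inequality $e^{-2x}\le(1+x)^{-1}$ for $x\ge0$,

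$$\|\pi_{j-1}e^{TL_j}-\pi_j\|_{TV}\le\tfrac12\pi_j|e^{TL_j}u|+\varepsilon^2\le\frac{\bar\Psi_j(H)^{1/2}}{2K}+\varepsilon^2 .$$

Markov kernels contract total variation, so these errors add. This proves the first claim.

Next, $Z=\prod_j\pi_{j-1}(f^{1/K})$. The function $f^{1/K}/\pi_{j-1}(f^{1/K})$ is at least $e^{-1}$ and has oscillation at most $2\varepsilon$. So the relative error $\delta_j$ of the $j$th factor of $\hat Z$ satisfies $E|\delta_j|\le2\varepsilon(\Delta+N^{-1/2})$ and $|\log(1+\delta_j)|\le e|\delta_j|$. Now sum over $j$. □

Thus each link need only bring the mean of $H$ to its correct value from a typical starting point. This principle is not new. It underlies the action bound of Guo, Tao and Chen (2025), and the covariance inequality used for random $k$-SAT in arXiv:2612.35227. The difficulty is to verify it.

## 3. Chaining for the $p$-spin integrand.

From now on $H$ is given by (2), and $L$ is the Glauber generator. Each coordinate is redrawn from its conditional distribution at rate 1.

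**THEOREM 2.** *Assume (3) and fix $\alpha>0$. Take $K=\lceil n^{\alpha+4}\rceil$, $T=n^{2\alpha+p+7}$ and $N=\lceil n^{2\alpha+4}\rceil$. With probability $1-O(n^{-1/4})$ over $J$,*

$$\|\mathrm{Law}(Y_K\mid J)-\pi\|_{TV}\le n^{-\alpha},\qquad E\big[\,|\log(\hat Z/Z)|\ \big|\ J\big]\le n^{-\alpha}.$$

A run makes a Poisson number of single-site updates with mean $nKT$, so the cost is polynomial in $n$.

Call a system *admissible* if it has the form (2), on any number of sites, with coefficients $0\le\beta_k'\le\beta_k$. Every link of the chain is admissible. The constants $C,c>0$ below may depend on $p$, on the $\beta_k$ and on parameters declared fixed. They never depend on $n$, on $T$ or on the admissible system. We always take $n$ sufficiently large.

We use planting, as in Achlioptas and Coja-Oghlan (2008). Write $\mathbb P_0$ for the law in (2). Under the *planted law* $\mathbb P$, we draw $\sigma^*$ uniformly and then draw the $J_A\sim N(v_A\sigma^*_A,v_A)$ independently. By Bayes' formula, $\sigma^*$ given $J$ has law $\pi$. The density of $J$ with respect to $\mathbb P_0$ is

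$$W=Ze^{-V/2},\qquad V=\sum_Av_A .$$

Under $\mathbb P$ we realize the stationary process by taking $X_0=\sigma^*$. The main estimate is the following.

**THEOREM 3.** *Assume (3) and fix integers $\ell,M\ge1$. For every admissible system, every set $S$ of $\ell$ sites and every $T\ge1$,*

$$\mathbb E\,\bar\Psi(\sigma_S)\le C(T^{-1}+n^{-M}).$$

We need some notation and two elementary bounds. Let $\sigma^{(i)}$ be $\sigma$ with coordinate $i$ reversed. Put $D_iF=F(\sigma^{(i)})-F(\sigma)$ and $\partial_iF=-\sigma_iD_iF/2$. For multilinear $F$, the latter is the usual partial derivative. With $h_i=\partial_iH$ and $r_i=(1-\sigma_i\tanh h_i)/2=(1+e^{-D_iH})^{-1}$,

$$LF=\sum_ir_iD_iF=\sum_i(\tanh h_i-\sigma_i)\,\partial_iF,\qquad \mathcal E(F)=\frac12\sum_i\pi\big(r_i(D_iF)^2\big).$$

Equivalently, $\mathcal E(F)$ is the sum over $i$ of the mean conditional variance of $F$ given all coordinates but $i$.

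From (2),

$$\sum_{A\ni i}v_A\le C,\qquad\sum_{A\ni i,j}v_A\le C/n\quad(i\ne j). \tag{5}$$

Let $\mathcal G$ be the set of $J$ for which $\|\nabla^2H(x)\|_{\rm op}\le\Lambda$ for all $x\in[-1,1]^n$. This set is convex. For a large constant $\Lambda$,

$$\mathbb P_0(\mathcal G^c)\le e^{-n},\qquad\mathbb P(\mathcal G^c\mid\sigma^*)\le e^{-n}. \tag{6}$$

Indeed, by multilinearity it suffices to consider vertices $x$. For a unit vector $u$, (5) shows that $u^\top\nabla^2H(x)u$ is normal with mean $O(1)$ and variance $O(1/n)$ under either law. A union bound over the vertices and a $1/4$-net of the sphere gives (6).

For $x\in\{-1,1\}^n$, let $R(x)$ be the average of the coordinates, and let $\rho(x)=|R(x)|+n^{-1/2}\le2$. Let $\chi_k(x)$ be the average of $x_A$ over $|A|=k$. The identity $nR\chi_k=(n-k)\chi_{k+1}+k\chi_{k-1}$ gives by induction, for fixed $k$,

$$|\chi_k|\le C\rho^k,\qquad|\chi_k-R^k|\le Cn^{-1}\rho^{k-2}\quad(k\ge2). \tag{7}$$

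The first bound also holds for $k=0,1$. Products of configurations are taken coordinatewise, and we put $R_t=R(X_0X_t)$.

## 4. Removing coordinates.

The following is the usual cavity decomposition; see Talagrand (2011). Fix $m\ge1$ and a set $S$ of $m$ sites. Write $\sigma=(s,\tau)$, where $s$ consists of the coordinates in $S$, and put

$$H'(\tau)=H(0,\tau),\qquad U=H-H',\qquad v=\sum_{A\cap S\ne\emptyset}v_A\le C.$$

Then $H'$ is an admissible system on $n-m$ sites. Primes will mark its Gibbs measure, semigroup and so on. For a function $\phi$ of $\sigma$, define

$$[\phi](\tau)=2^{-m}\sum_s\phi(s,\tau)\,e^{U(s,\tau)-v/2},\qquad a=[\sigma_S],\quad b=[1],\quad z=\pi'(b).$$

Then $z\,\pi(\phi)=\pi'([\phi])$ and $W=zW'$. Since $U$ averages to zero over $s$, Jensen's inequality gives $b\ge e^{-v/2}$.

Let $\mathbb P'$ be the law under which $H'$ is planted, while the couplings in $U$ are independent of $H'$ and distributed as in (2). Write $E_U$ for expectation over these couplings. Since $W=zW'$, for every function $F$ of $J$,

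$$\mathbb EF=\mathbb E'[zF]. \tag{8}$$

The covariance of $U(s,\tau)$ and $U(s',\tau')$ is $Q(ss',\tau\tau')$, where

$$Q(y,x)=\sum_{\emptyset\ne B\subseteq S}y_BQ_B(x),\qquad Q_B(x)=\sum_{A\cap S=B}v_A\,x_{A\setminus S}.$$

Consequently,

$$E_U\prod_{i=1}^re^{U(s^i,\tau^i)-v/2}=\exp\sum_{i<j}Q(s^is^j,\tau^i\tau^j). \tag{9}$$

By (7), the sets $A$ of size $k$ contribute at most $Cn^{1-|B|}\rho^{k-|B|}\le C\rho^{|B|+k-2}$ to $|Q_B|$. Here $\rho=\rho(x)$ refers to the $n-m$ remaining sites. Since $k\ge3$,

$$|Q_B|\le C\rho^{|B|+1},\qquad|Q|\le C\rho^2. \tag{10}$$

The process generated by $L$ depends on $U$ in a complicated way, whereas that generated by $L'$ does not depend on $U$ at all. The next lemma lets us pass from the first to the second.

**LEMMA 4.** *For a function $g$ of $\sigma$, put $\tilde g(\tau)=\pi(g\mid\tau)$. On $\mathcal G$,*

$$\pi\big((g-\tilde g)^2\big)\le C\mathcal E(g),\qquad\pi'(\tilde g^2)\le Cz\,\pi(g^2),\qquad\mathcal E'(\tilde g)\le Cz\,\mathcal E(g). \tag{11}$$

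*Consequently, for any $\phi$ with $|\phi|\le2$, possibly depending on $J$,*

$$\mathbb E\Psi(\phi)\le C\,\mathbb E'\Psi'([\phi])+C(T^{-1}+e^{-n}). \tag{12}$$

**PROOF.** On $\mathcal G$, the function $s\mapsto H(s,\tau)$ is within $\Lambda m/2$ of an affine function. So $\pi(\cdot\mid\tau)$ has density between $e^{-\Lambda m}$ and $e^{\Lambda m}$ with respect to a product measure. For a product measure, the variance is at most the sum of the mean one-coordinate conditional variances. Each of these quantities is a minimum of mean squares, so it changes by a bounded factor under this change of density. (This is the argument of Holley and Stroock (1987).) The first inequality follows.

The $\tau$-marginal of $\pi$ is $b\pi'/z$. Hence $\pi'$ is at most $e^{v/2}z$ times that marginal, which gives the second inequality.

For $j\notin S$, put $\delta_j(\tau)=\max_s|D_jU(s,\tau)|$. We have $\partial_jU=\partial_jH(s,\tau)-\partial_jH(0,\tau)$, so $\sum_j\delta_j^2\le2^{m+2}m\Lambda^2$. Also $r'_j\le e^{\delta_j}r_j$, and the ratio $\pi(s\mid\tau^{(j)})/\pi(s\mid\tau)$ lies between $e^{-2\delta_j}$ and $e^{2\delta_j}$. Now

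$$D_j\tilde g=\sum_s\pi(s\mid\tau^{(j)})\,D_jg(s,\tau)+\sum_s\big[\pi(s\mid\tau^{(j)})-\pi(s\mid\tau)\big]\big(g(s,\tau)-\tilde g(\tau)\big).$$

By Cauchy–Schwarz,

$$r'_j(D_j\tilde g)^2\le C\,\pi\big(r_j(D_jg)^2\mid\tau\big)+C\delta_j^2\,\pi\big((g-\tilde g)^2\mid\tau\big).$$

Sum over $j$ and integrate against $\pi'$. The comparison of marginals and the first inequality give the third.

For (12), let $\pi(g^2)+T\mathcal E(g)=1$. By (11) and (4),

$$|\pi(\phi g)|\le|\pi(\phi(g-\tilde g))|+z^{-1}|\pi'([\phi]\tilde g)|\le CT^{-1/2}+Cz^{-1/2}\Psi'([\phi])^{1/2}.$$

Thus $\Psi(\phi)\le C/T+C\Psi'([\phi])/z$ on $\mathcal G$. Apply (8) and (6). □

## 5. Decorrelation in bounded time.

Put $q(t)=\mathbb ER_t$. By exchangeability, $q(t)=\mathbb E\pi(\sigma_1P_t\sigma_1)$, which is nonnegative and nonincreasing. We first show that $R_t$ concentrates, using a gradient estimate in the style of Bakry and Émery (1985).

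**LEMMA 5.** *For fixed $t$ and $\varepsilon>0$, we have $\mathbb P(|R_t-q(t)|>\varepsilon)\le Ce^{-c\sqrt n}$.*

**PROOF.** Replacing $J_A$ by $J_A\sigma^*_A$, we may assume that $\sigma^*=\mathbf 1$. Then $R_t=R(X_t)$.

Fix $J\in\mathcal G$. Put $u_j=\partial_jP_tR$, $\Gamma=\sum_ju_j^2$ and $B_{ij}=\partial_j\tanh h_i$, where $\partial_j$ is the discrete derivative. The product rule

$$\partial_j(FG)=F\,\partial_jG+G\,\partial_jF-2\sigma_j\,\partial_jF\,\partial_jG$$

gives

$$\dot u_j=Lu_j-u_j+\sum_iB_{ij}(u_i-2\sigma_j\partial_iu_j).$$

Since $L(u^2)=2uLu+4\sum_ir_i(\partial_iu)^2$, we obtain

$$\dot\Gamma-L\Gamma=-2\Gamma+2\sum_{i,j}B_{ij}u_iu_j-4\sum_{i,j}\Big[\sigma_ju_jB_{ij}\,\partial_iu_j+r_i(\partial_iu_j)^2\Big].$$

Completing the square in the last sum,

$$\dot\Gamma-L\Gamma\le\Big(2\|B\|_{\rm op}+\max_j\sum_iB_{ij}^2/r_i\Big)\Gamma. \tag{13}$$

Write $H_{ij}=\partial_i\partial_jH$, so that $\sum_iH_{ij}^2\le\Lambda^2$. By the mean value theorem, $B_{ij}=H_{ij}\operatorname{sech}^2(h_i+\delta)$ for some $|\delta|\le2|H_{ij}|$. This has two consequences. First, $|B_{ij}-H_{ij}\operatorname{sech}^2h_i|\le2H_{ij}^2$, so $\|B\|_{\rm op}\le\Lambda+2\Lambda^2$ by Schur's test. Second, since $\operatorname{sech}^2h_i\le4r_i$, we have $B_{ij}^2\le4e^{8\Lambda}H_{ij}^2r_i$. So the factor in (13) is bounded. As $\Gamma=1/n$ at time zero, the maximum principle gives

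$$\max_\sigma\sum_j(\partial_jP_uR)^2\le C/n\qquad(0\le u\le t). \tag{14}$$

Let $M_u=P_{t-u}R(X_u)$ and $\lambda=\pm\sqrt n$. Writing $d_i=D_iP_{t-u}R(X_u)$, we get from (14)

$$\frac d{du}E\big[e^{\lambda M_u}\mid J\big]=E\Big[e^{\lambda M_u}\sum_ir_i(e^{\lambda d_i}-1-\lambda d_i)\ \Big|\ J\Big]\le C\,E\big[e^{\lambda M_u}\mid J\big].$$

Hence $\sqrt n\,|R_t-P_tR(\mathbf 1)|$ has a bounded exponential moment given $J\in\mathcal G$.

It remains to treat $P_tR(\mathbf 1)$ as a function of the standard normal variables $g_A$ in $J_A=v_A+\sqrt{v_A}\,g_A$. Let a dot now denote differentiation in a unit direction $\dot g$. By (5), $\dot h_i^2\le C\sum_{A\ni i}\dot g_A^2$, and so $\sum_i\dot h_i^2\le C$. Duhamel's formula and (14) give

$$|\dot P_tR|\le\int_0^t\max_\sigma|\dot LP_uR|\,du\le Cn^{-1/2}.$$

Since $\mathcal G$ is convex, $P_tR(\mathbf 1)$ agrees on $\mathcal G$ with a $Cn^{-1/2}$-Lipschitz function of $g$ taking values in $[-1,1]$. Gaussian concentration and (6) now show that $R_t$ satisfies the asserted bound about a deterministic value not depending on $\varepsilon$. Because $|R_t|\le1$, this value is $q(t)+o(1)$. □

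The next lemma is where (3) enters.

**LEMMA 6.** *Assume (3). For fixed $\varepsilon>0$, we have $\mathbb P(|R_\zeta|>\varepsilon)\le C(T^{-1}+e^{-c\sqrt n})$.*

**PROOF.** Let $\bar q(t)$ be the upper limit, as $n\to\infty$, of the supremum of $q(t)$ over admissible systems on $n$ sites. We first show that $\bar q(t)\downarrow0$.

Take $S=\{1\}$. Then $U=sh(\tau)$, where $h$ is, under $E_U$, a centered Gaussian process with covariance $Q_S$. Also $a=e^{-v/2}\sinh h$ and $b=e^{-v/2}\cosh h$.

Let $u\ge t\ge1$ and $g=P_u\sigma_1$. Then $|g|\le1$, and $\mathcal E(g)\le1/u$ by the spectral theorem. By monotonicity, (11) and (8),

$$\begin{aligned}q(u)&\le2q(u)-q(2u)=\mathbb E\pi(2\sigma_1g-g^2)\\&\le\mathbb E'\big[1_{\mathcal G}\,\pi'(2a\tilde g-b\tilde g^2)\big]+Cu^{-1/2}+e^{-n}.\end{aligned}$$

For any $F$ and $G$, reversibility and the inequality $(1-e^{-x})^2\le x$ give

$$|\pi'((F-P'_tF)G)|\le\pi'(F^2)^{1/2}\big(t\,\mathcal E'(G)\big)^{1/2}.$$

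On $\mathcal G$ we have $\mathcal E'(\tilde g^2)\le4\mathcal E'(\tilde g)\le Cz/u$. Moreover $|a|\le b$, $\mathbb E'\pi'(b^2)\le e^v$ and $\mathbb E'z=1$. So we may replace $a$ and $b$ by $\bar a=P_t'a$ and $\bar b=P'_tb$ at a cost of $C\sqrt{t/u}$. Since $2\bar a\tilde g-\bar b\tilde g^2\le\bar a^2/\bar b$,

$$q(u)\le\mathbb E'\pi'(\bar a^2/\bar b)+C\sqrt{t/u}+e^{-n}, \tag{15}$$

where $C$ does not depend on $t$ or $u$.

We evaluate the first term for fixed $t$. Draw $\tau$ from $\pi'$ and put $\nu=P'_t(\tau,\cdot)$. By reversibility, two independent draws $\tau^1,\tau^2$ from $\nu$ are distributed as $X'_0,X'_{2t}$. By (7), $Q_S(\tau^1\tau^2)$ differs by $O(1/n)$ from $\xi_0'(R(\tau^1\tau^2))$, where $\xi_0$ is the function $\xi$ of the admissible system at hand. Lemma 5 therefore gives

$$\mathbb E'|Q_S(\tau^1\tau^2)-\kappa_0|=o(1), \tag{16}$$

uniformly over admissible systems, for a deterministic $\kappa_0$ with $0\le\kappa_0\le\xi'(\bar q(2t))+o(1)$.

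Given $H'$ and $\tau$, the variable $\nu(h)$ is normal with variance $\kappa=\nu^{\otimes2}(Q_S)$. Put

$$A_\pm=e^{-v/2}\nu(e^{\pm h}),\qquad A^0_\pm=e^{\pm\nu(h)-\kappa/2}.$$

Then $E_UA_\pm^2=\nu^{\otimes2}(e^{Q_S})$ and $E_U(A^0_\pm)^2=e^\kappa$. Jensen's inequality gives $E_UA_\pm A^0_\pm\ge e^\kappa$. Hence

$$E_U(A_\pm-A^0_\pm)^2\le\nu^{\otimes2}(e^{Q_S})-e^\kappa\le e^v\,\nu^{\otimes2}|Q_S-\kappa| .$$

By (16), both the right side and $|\kappa-\kappa_0|$ have mean $o(1)$.

The quantity $\bar a^2/\bar b=(A_+-A_-)^2/(2A_++2A_-)$ is a Lipschitz function of $(A_+,A_-)$ on the positive quadrant. With $A^0_\pm$ in place of $A_\pm$, its expectation under $E_U$ is

$$e^{-\kappa/2}E\big[\cosh(\sqrt\kappa\,G)\tanh^2(\sqrt\kappa\,G)\big]=\varphi(\kappa).$$

Thus (15) yields $\bar q(u)\le\varphi(\xi'(\bar q(2t)))+C\sqrt{t/u}$. Let $u\to\infty$ and then $t\to\infty$. The limit satisfies $\bar q(\infty)\le\varphi(\xi'(\bar q(\infty)))$, so it is zero by (3).

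Now fix $t$ with $\bar q(t)<\varepsilon/4$. By Lemma 5, $\mathbb P(|R_t|>\varepsilon/2)\le Ce^{-c\sqrt n}$. For each $k$, the moment $\mathbb ER_u^k$ is an average of terms $\mathbb E\pi(\sigma_AP_u\sigma_A)$, so it is nonincreasing in $u$. For $u\ge t$ and even $k$, Markov's inequality therefore gives

$$\mathbb P(|R_u|>\varepsilon)\le2^{-k}+C\varepsilon^{-k}e^{-c\sqrt n}.$$

Take $k$ near a sufficiently small multiple of $\sqrt n$, and note that $\zeta<t$ has probability at most $t/T$. □

## 6. Decorrelation in polynomial time.

Lemma 6 makes the overlap smaller than any constant, but Theorem 1 needs polynomial smallness. Each removal of coordinates gains a power of the overlap, and this gain outweighs the constant lost in (12). We assume (3) throughout this section.

**LEMMA 7.** *For fixed even $m\ge2$,*

$$\mathbb E\,\rho(X_0X_\zeta)^m\le C(T^{-1}+n^{-m/2}).$$

*In particular, two independent draws $\sigma^1,\sigma^2$ from $\pi$ satisfy $\mathbb E\,\rho(\sigma^1\sigma^2)^m\le Cn^{-m/2}$.*

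**PROOF.** Put $\eta=T^{-1}+n^{-m/2}$ and take $|S|=m$. By (9), with $x=\tau\tau'$,

$$E_U\,a(\tau)a(\tau')=2^{-m}\sum_yy_Se^{Q(y,x)}=2^{-m}\sum_yy_S\prod_B\big(\cosh Q_B+y_B\sinh Q_B\big). \tag{17}$$

Expand the product. A term survives the average over $y$ only if the sets $B$ that contribute a factor $\sinh Q_B$ cover $S$. By (10), each such term is $O(\rho(x)^{m+1})$. Since the primed process is independent of $U$, exchangeability and (12) give

$$\mathbb E\chi_m(X_0X_\zeta)=\mathbb E\Psi(\sigma_S)\le C\,\mathbb E'\rho(X'_0X'_\zeta)^{m+1}+C\eta .$$

By (7) and Young's inequality, $\rho^m\le2^{m+1}\chi_m+Cn^{-m/2}$. Hence, for some constant $C_1$,

$$\mathbb E\rho(X_0X_\zeta)^m\le C_1\mathbb E'\rho(X'_0X'_\zeta)^{m+1}+C\eta .$$

Apply Lemma 6 to the primed system with $\varepsilon=1/(4C_1)$. Outside an event of probability $C\eta$, we have $\rho(X'_0X'_\zeta)\le1/(2C_1)$. Therefore

$$\mathbb E\rho(X_0X_\zeta)^m\le\tfrac12\mathbb E'\rho(X'_0X'_\zeta)^m+C\eta .$$

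The expectation on the right is the same quantity for an admissible system on $n-m$ sites, with the same $T$. Iterating $\lfloor n/(2m)\rfloor$ times proves the first claim. The second follows on letting $T\to\infty$. □

**PROOF OF THEOREM 3.** We may assume $M\ge\ell$. Put $\eta=T^{-1}+n^{-M}$. Let $d_k(n)$ be the supremum of $\mathbb E\bar\Psi(\sigma_A)$ over $|A|=k$ and over admissible systems on $n$ sites. Put $d^*(n)=\max_{1\le k\le pM}d_k(n)$. Since $\bar\Psi\le\Psi$, (7) and Lemma 7 give

$$d_k(n)\le C\eta\qquad(2M\le k\le pM). \tag{18}$$

Now let $|S|=m<2M$ and $\phi=\sigma_S-\pi(\sigma_S)$. The function $[\phi]=a-\pi(\sigma_S)b$ has mean zero under $\pi'$. So (12) gives

$$\mathbb E\bar\Psi(\sigma_S)\le C\,\mathbb E'\bar\Psi'(a)+C\,\mathbb E'\big[\pi(\sigma_S)^2\,\bar\Psi'(b)\big]+C\eta . \tag{19}$$

*The first term.* Write the kernel (17) as $\sum_Aw_Ax_A$. Since the quadratic form $\bar\Psi'$ does not depend on $U$,

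$$E_U\bar\Psi'(a)=\sum_Aw_A\bar\Psi'(\tau_A).$$

Expand $e^Q=\sum_kQ^k/k!$. Each order $k$ makes a nonnegative contribution to each $w_A$.

For the orders $k\ge M$ we replace $\bar\Psi'$ by the larger $\Psi'$. The result is the mean of that part of the kernel at $x=X'_0X'_\zeta$. By (10) and Lemma 7, it is at most $C\,\mathbb E'\rho(X'_0X'_\zeta)^{2M}\le C\eta$.

An order $k<M$ is a sum over $k$-tuples of sets $A_1,\dots,A_k$ meeting $S$, with weights $\prod_iv_{A_i}/k!$. The total weight is bounded, and the resulting monomials in $x$ have degree at most $pM$. Call a tuple exceptional if some $A_i$ meets $S$ twice, or if two of its sets share a site outside $S$. By (5), the exceptional tuples have total weight $O(1/n)$. Any other tuple survives the average over $y$ only if $k\ge m$. Its monomial then has degree at least $2k>m$. It follows that

$$\mathbb E'\bar\Psi'(a)\le C\max_{m<k\le pM}d_k(n-m)+Cn^{-1}d^*(n-m)+C\eta . \tag{20}$$

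*The second term.* The kernel of $b$ is (17) without the factor $y_S$. The same expansion gives

$$\mathbb E'\bar\Psi'(b)\le Cd^*(n-m)+C\eta .$$

We also need $\pi(\sigma_S)=\pi'(a)/z$ to be small. For fixed even $r$, (9) shows that $E_U\pi'(a)^r$ is the mean of

$$\prod_{i=1}^rs^i_S\ \exp\sum_{i<j}Q(s^is^j,\tau^i\tau^j)$$

over independent uniform $s^i$ and independent $\tau^i\sim\pi'$. In the Taylor expansion of the exponential, a product of fewer than $r/2$ factors $Q$ omits some index $i$. It therefore vanishes on averaging over $s^i$. Bounding the remainder by (10) and Lemma 7 gives $\mathbb E'\pi'(a)^r\le Cn^{-r/2}$.

Since $z\ge e^{-v/2}$, the choice $r=8M$ yields $\mathbb P'(\pi(\sigma_S)^2>n^{-1/2})\le Cn^{-2M}$. Also $\pi(\sigma_S)^2\le1$ and $\mathbb E'\bar\Psi'(b)^2\le\mathbb E'\pi'(b^4)\le C$. By Cauchy–Schwarz,

$$\mathbb E'\big[\pi(\sigma_S)^2\bar\Psi'(b)\big]\le Cn^{-1/2}d^*(n-m)+C\eta . \tag{21}$$

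*The recursion.* By (19)–(21), there is a constant $C_2\ge1$ such that, for $1\le m<2M$,

$$d_m(n)\le C_2\max_{m<k\le pM}d_k(n-m)+C_2n^{-1/2}d^*(n-m)+C_2\eta .$$

Put $D(n)=\max_{1\le k\le pM}(4C_2)^kd_k(n)$, which is bounded. The last display and (18) give, for large $n$,

$$D(n)\le\tfrac12\max_{1\le m<2M}D(n-m)+C\eta .$$

Iterating $\lfloor n/(4M)\rfloor$ times gives $D(n)\le C\eta$. □

To return from the planted law to $\mathbb P_0$, we control the likelihood ratio along the whole chain. For $0\le\lambda\le1$, let $W_\lambda=e^{-\lambda^2V/2}\int e^{\lambda H}dI$. For pure models, the closeness of the two laws at a single high temperature is known; see Chen (2019).

**LEMMA 8.** *We have $\mathbb E_0[W_\lambda\log W_\lambda]\le Cn^{-1/2}$ for all $\lambda\in[0,1]$, and*

$$\mathbb E_0\sup_{0\le\lambda\le1}\big(\sqrt{W_\lambda}-1\big)^2\le Cn^{-1/4}.$$

**PROOF.** Let $\sigma^*$ be uniform and put $\Xi(\sigma)=\sum_Av_A\sigma^*_A\sigma_A$. Under $\mathbb E_\lambda$, let $H=H_0+\lambda\Xi$, where $H_0$ is independent of $\sigma^*$ and distributed as in (2). Then $H$ has density $W_\lambda$ with respect to $\mathbb P_0$, and $\lambda H$ is a planted admissible system. Denote its Gibbs measure by $\pi_\lambda$.

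By (7), $|\Xi(\sigma)|\le Cn\rho(\sigma^*\sigma)^3$. So Lemma 7 gives $\mathbb E_\lambda\pi_\lambda(\Xi^2)\le C/n$.

The derivative of $\log W_\lambda$ is

$$F_\lambda=\pi_\lambda(H)-\lambda V=\mathbb E_\lambda[H_0(\sigma^*)\mid H].$$

The covariance of $H_0(\sigma^*)$ and $H_0(\sigma)$ is $\Xi(\sigma)$. Gaussian integration by parts therefore gives

$$\frac d{d\lambda}\mathbb E_0[W_\lambda\log W_\lambda]=\mathbb E_\lambda[H_0(\sigma^*)\log W_\lambda]=\lambda\,\mathbb E_\lambda\pi_\lambda(\Xi)\le Cn^{-1/2}.$$

This proves the first claim. In the same way,

$$\mathbb E_\lambda F_\lambda^2=\mathbb E_\lambda[H_0(\sigma^*)F_\lambda]=\mathbb E_\lambda\pi_\lambda(\Xi)+\lambda\,\mathbb E_\lambda\mathrm{Cov}_{\pi_\lambda}(H,\Xi)\le C,$$

because $\mathbb E_\lambda\pi_\lambda((H-\lambda V)^2)=V\le Cn$.

Let $u_\lambda=\sqrt{W_\lambda}-1$. Squared Hellinger distance is bounded by relative entropy, so $\mathbb E_0u_\lambda^2\le Cn^{-1/2}$. Also $\mathbb E_0\dot u_\lambda^2=\mathbb E_\lambda F_\lambda^2/4\le C$. Finally use $\sup_\lambda u_\lambda^2\le2\int_0^1|u_\lambda\dot u_\lambda|\,d\lambda$ and Cauchy–Schwarz. □

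**PROOF OF THEOREM 2.** Apply Theorem 3 at every link, with $M$ so large that $n^{-M}\le1/T$. Summing over the sets $A$ in (2),

$$\mathbb E_0\,\frac1K\sum_{j=1}^KW_{j/K}\sum_A\bar\Psi_j(\sigma_A)\le Cn^p/T .$$

By Markov's inequality, (6) and Lemma 8, the following hold together with $\mathbb P_0$-probability $1-O(n^{-1/4})$:

- the random variable on the left is at most $n^{p+1}/T$;
- $\sum_AJ_A^2\le n^2$ and $J\in\mathcal G$;
- $W_\lambda\ge1/2$ for all $\lambda\in[0,1]$.

Since $\bar\Psi_j(H)\le\sum_AJ_A^2\cdot\sum_A\bar\Psi_j(\sigma_A)$, we then have

$$\frac1K\sum_j\bar\Psi_j(H)\le2n^{p+3}/T=2n^{-2\alpha-4}.$$

Both $H$ and its gradient vanish at the origin, so $\omega\le\Lambda n$ on $\mathcal G$. Thus $\Delta\le Cn^{-\alpha-2}$ and $6\omega(\Delta+N^{-1/2})\le Cn^{-\alpha-1}$. Theorem 1 completes the proof. □

## 7. Comments on applications and an example.

The planted law is a Bayesian model in which a vector of signs is observed through noisy products of its coordinates. Its posterior is $\pi$, and $W$ is the Bayes factor against pure noise. Under (3), Lemma 8 and Pinsker's inequality show that the two laws of $J$ are within $O(n^{-1/4})$ in total variation. This gives the following.

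**COROLLARY 9.** *Under (3), Theorem 2 also holds when $J$ is drawn from the planted law.*

As an example, take the pure model $\xi(q)=\beta^2q^p$. Theorem 2 applies for every $\beta<\beta_{\rm dyn}(p)$. Numerically $\beta_{\rm dyn}(3)\approx1.04$, and $\beta_{\rm dyn}(p)\sim\sqrt{2\log p/p}$ as $p\to\infty$. By comparison, the rapid mixing theorem of Anari et al. (2024) requires $\beta$ to be at most of order $(p^3\log p)^{-1/2}$.

For large $p$, El Alaoui (2024) shows that $\pi$ shatters into exponentially many small clusters from asymptotically this same threshold onward. This supports the belief that (3) is sharp. We do not prove a converse.

Lemma 8 shows that $e^{V/2}$ already approximates $Z$ within a factor $1+o(1)$. The content of Theorem 2 is therefore the sampling guarantee and the arbitrary polynomial precision. We have not tried to reduce the exponents in the schedule.

The theorem concerns chains whose links use Glauber updates. It makes no claim for the parametric importance samplers of Evans (1991), nor about mixing from a worst-case start. The absence of pair interactions and of a field is needed for the extra power of $\rho$ in (10), the growth of degree in (20), and Lemma 8. Models containing such terms are not covered.
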